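# Optimal Margins for Halfspaces over Sparse Boolean Vectors

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $X=\{0,1\}^n_{\le k}$ be the set of Boolean vectors with at most $k$ ones. Long and Servedio showed that for $k\ge3$ a halfspace over $X$ can require exponentially large integer weights, and asked what such bounds imply for margin-based learning. We determine the best margin that *any* kernel can guarantee for all halfspaces over $X$. It is $\Theta(n^{-(2k+\lceil k/2\rceil)/6})$ for every fixed $k$, and $|X|^{-5/12\pm o(1)}$ for growing $k=o(n)$. For fixed $k$ we also determine, up to a constant factor, the norm needed to reach any sufficiently small hinge loss under the uniform distribution.

These exponents come from a sharp threshold for polynomial representations. For fixed $k$, every halfspace over $X$ is a polynomial threshold function of degree $\lceil k/2\rceil$ and polynomial weight. At every smaller degree the worst-case weight is $2^{\Theta(n)}$.

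**Keywords:** halfspaces, Hamming balls, margin complexity, kernels, polynomial threshold functions

## 1. INTRODUCTION AND MOTIVATION

When categorical data are encoded as Boolean vectors, the number $n$ of features is usually far larger than the number $k$ of features present in one example. Long and Servedio [10] therefore studied halfspaces $f(x)=\operatorname{sign}(w\cdot x-\theta)$ over the Hamming ball
$$X=\{x\in\{0,1\}^n: x_1+\cdots+x_n\le k\}.$$
They found that the integer weights needed are $\Theta(n)$ for $k=2$, but $k^{\Theta(n)}$ for $k\ge3$. They presented this as a first step toward understanding how sparsity affects learning, and left the effectiveness of margin-based algorithms over $X$ as a broader goal.

A weight bound describes the margin in the original coordinates. A learner, however, may add products of features or use any other kernel. We ask how large the margin can be after the best such change of representation.

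A *feature map* is a map $\Phi$ from $X$ to the unit ball of a finite-dimensional normed space. Euclidean feature maps correspond to kernels bounded by 1. The *hinge loss* of a linear functional $v$ on $f$ is the average over $x\in X$ of $\max\{0,1-f(x)v(\Phi(x))\}$. Let $\Gamma_\varepsilon(n,k)$ be the infimum of the numbers $R^2$ for which there is a single Euclidean feature map under which every halfspace over $X$ has a functional of norm at most $R$ and hinge loss at most $\varepsilon$. Thus $\Gamma_0^{-1/2}$ is the best possible margin, and $\Gamma_0^{1/2}$ is the *margin complexity* of the class.

Let $W_d(n,k)$ be the least $W$ such that every halfspace over $X$ equals $\operatorname{sign}(p(x)-\theta)$ for some real $\theta$ and some multilinear $p$ of degree at most $d$ with integer coefficients in $[-W,W]$. The case $d=1$ is the weight studied in [10].

### 1.1 Previous Work and Our Results

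**Prior work on margins.** Limits on the margins of arbitrary embeddings were studied in [2, 4], and Linial and Shraibman [9] related margin complexity to discrepancy. Halfspaces are known to give matrices of small discrepancy [6, 7, 12]. In particular, Sherstov's bound [12] gives margin complexity $2^{\Theta(n)}$ over the whole cube, with an undetermined constant in the exponent. For Hamming balls of fixed radius the immediate bounds are $\Omega(n)\le\Gamma_0\le O(n^k)$. We know of no earlier determination of the exponent.

**Our results on margins.** For every fixed $k$, and all $\varepsilon\ge 0$ below a positive constant depending on $k$, we prove (Theorem 8) that
$$\Gamma_\varepsilon(n,k)=\Theta\Big(\min\Big\{\frac{n^{\lceil k/2\rceil}}{\varepsilon^2},\ n^{(2k+\lceil k/2\rceil)/3}\Big\}\Big).\tag{1}$$
For $k=2,3,4$ this gives $\Gamma_0=\Theta(n^{5/3})$, $\Theta(n^{8/3})$ and $\Theta(n^{10/3})$. If $k\to\infty$ and $k=o(n)$, then
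$$\Gamma_0(n,k)=|X|^{5/6\pm o(1)}.\tag{2}$$
The lower bounds also apply to the $\ell_1$ margins used in boosting and Winnow. For an arbitrary set of $M$ base classifiers they lose only a factor $O(\log M)^k$ (Theorem 7).

**Prior work on degree and weight.** Beigel [1] showed that a decision list over the cube needs weight $2^{\Omega(n/d^2)}$ at degree $d$, where weight means the sum of the magnitudes of the coefficients. The work closest to ours is by Podolskii and Proskurin [11], who extended this bound to $X$ for $d=O(\sqrt k)$. They also showed that every decision list over $X$ has weight $n^{O(\sqrt k)}$ at some degree $\Theta(\sqrt k)$. Decision lists therefore cannot give exponential lower bounds beyond that degree.

**Our results on degree and weight.** For general halfspaces the transition occurs at degree $k/2$. For fixed $k$,
$$W_d(n,k)=\begin{cases}2^{\Theta(n)}&\text{if }1\le d<k/2,\\ \tilde\Theta(n^{k-d})&\text{if }k/2\le d\le k.\end{cases}\tag{3}$$
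The upper bound in the first line is $W_1\le(k+2)^{(n+1)/2}$, from [10]. The other three bounds are Theorem 3, Theorem 5 and Proposition 6. For each $\delta>0$, the bound $2^{\Omega(n)}$ holds uniformly for $d\le(1/2-\delta)k$ and all $k$ up to a constant fraction of $n$.

**Discussion.** The jump between $k=2$ and $k=3$ found in [10] is the case $d=1$ of (3).

Equation (1) gives the worst-case number of updates of the Perceptron with margin under the best kernel. This algorithm adds $f(x)\Phi(x)$ to $v$ whenever $f(x)v(\Phi(x))<1$, so after $t$ updates $\|v\|^2\le3t$. With any kernel it therefore needs at least $\Gamma_0/3$ updates to converge on some halfspace. With the best kernel, the usual analysis gives $O(\Gamma_0)$ updates.

For fixed $k$ and $\varepsilon$, the approximators of [10] have constant weight, so squared norm $O(n)$ gives unit margin on all but an $\varepsilon$ fraction of $X$. By (1), no kernel can do the same for the hinge loss when $k\ge3$. A small constant loss already requires squared norm $\Omega(n^{\lceil k/2\rceil})$.

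Our lower bounds concern margins and norms. They do not limit other methods, such as linear programming.

**Preliminaries.** We take $\operatorname{sign}(0)=1$, and write $w(P)=\sum_{i\in P}w_i$ and $\binom n{\le r}=\sum_{i\le r}\binom ni$.

A *measure* on a product set is a finitely supported real function $\psi$, possibly taking negative values. We write $\|\psi\|$ for its $\ell_1$ norm and $\psi_S$ for its marginal on the coordinates $S$, and set $\langle\psi,G\rangle=\sum_z\psi(z)G(z)$. The point mass at $z$ is $\mathbf 1_z$. The positive and negative parts of a function $g$ are $g_+,g_-\ge0$, so $g=g_+-g_-$.

A function on a product set has *degree at most $d$* if it is a sum of functions of at most $d$ coordinates each.

FACT 1. *Let $G$ be a bounded function of at most $k$ coordinates, of degree at most $d$. For all $x,y$,*
$$G(x)=\sum_{|T|\le d}\ \sum_{I\subseteq T}(-1)^{|T\setminus I|}\,G(x_I,y_{\bar I}).$$
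*In particular $G=\sum_{|T|\le d}G_T$, where $G_T$ depends only on the coordinates in $T$ and $\sum_T\|G_T\|_\infty\le3^k\|G\|_\infty$.*

Indeed, the sum over all $T$ equals $G(x)$ by Möbius inversion, and the inner sum vanishes when $|T|>d$.

## 2. UPPER BOUNDS

Both upper bounds split an example into two parts and replace the weight of each part by a rank. This extends the idea behind the $k=2$ bound of [10]. The kernel also gives each example a private coordinate, as in [5], which we use to repair the examples near the boundary.

THEOREM 2. *Let $h=\lceil k/2\rceil$, $N_1=\binom n{\le h}$ and $N_2=\binom n{\le k-h}$. Then $\Gamma_0(n,k)\le36N_1N_2^{2/3}$, and $\Gamma_\varepsilon(n,k)=O(9^kN_1/\varepsilon^2)$ for $\varepsilon>0$.*

PROOF. Let $P(x)$ consist of the first $h$ elements of the support of $x$, or all of them if there are fewer. Let $Q(x)$ be the rest of the support. Using three mutually orthogonal families of orthonormal vectors, set
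$$\Phi(x)=3^{-1/2}\,(e_{P(x)},\,e_{Q(x)},\,e_x).$$

Fix $f=\operatorname{sign}(w\cdot x-\theta)$. Sort the sets $Q$ of size at most $k-h$ by increasing $w(Q)$, and let $r(Q)\in[N_2]$ be the position of $Q$. Let $s(P)$ count those $Q$ with $w(P)+w(Q)<\theta$. For $\Delta>0$, the function
$$g(x)=\frac{r(Q(x))-s(P(x))-1/2}{\Delta}$$
satisfies $f(x)g(x)>0$ on $X$. It equals $v(\Phi(x))$ for a functional with
$$\|v\|^2\le3(N_1+N_2)(N_2+1)^2/\Delta^2\le24N_1N_2^2/\Delta^2.$$
At most $4\Delta$ elements of $\mathbb Z+\frac12$ have magnitude less than $\Delta$. Hence at most $4\Delta N_1$ points have $|g(x)|<1$.

For the first bound, take $\Delta=N_2^{2/3}$ and add $\sqrt3f(x)e_x$ to $v$ for each such point. This makes the loss zero and adds at most $12\Delta N_1$ to $\|v\|^2$.

For the second, take $\Delta=\varepsilon|X|/(4N_1)$, so that the loss is at most $\varepsilon$. Then use $N_1N_2\le3^k|X|$, which holds because a set of size at most $k$ is the union of at most $3^k$ pairs $(P,Q)$. □

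THEOREM 3. *If $k/2\le d\le k$, then $W_d(n,k)\le4^k\binom n{\le k-d}$.*

PROOF. Let $r=k-d\le d$. Let $\operatorname{rk}(y)$ count the sets $Q$ with $|Q|\le r$ and $\theta-w(Q)\le y$. For $|Q|\le r$, the integer
$$\operatorname{rk}(w(P))-\operatorname{rk}(\theta-w(Q))\tag{4}$$
is nonnegative exactly when $w(P)+w(Q)\ge\theta$. With $|x|=\sum_ix_i$ and $x^P=\prod_{i\in P}x_i$, define
$$p(x)=\sum_{|P|\le d}\operatorname{rk}(w(P))\,x^P\binom{k-|x|}{d-|P|}-\sum_{|Q|\le r}\operatorname{rk}(\theta-w(Q))\,x^Q\binom{k-|x|}{r-|Q|}.$$
This polynomial has degree at most $d$.

If $(P,Q)$ partitions the support of $x\in X$, the two binomial coefficients are equal. They vanish unless $|P|\le d$ and $|Q|\le r$, and their sum over all partitions is $\binom kd$. So $p(x)$ is a sum of $\binom kd$ terms of the form (4), each with sign $f(x)$. Thus $f=\operatorname{sign}(p)$ and $|p|\le2^k\binom n{\le r}$ on $X$. Each multilinear coefficient of $p$ is a signed sum of at most $2^d$ of these integer values. □

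## 3. A HARD FAMILY OF HALFSPACES

Our main lower bounds use weights that resemble floating-point numbers. Each weight has an exponent, which we call its level, and a mantissa from a short list.

**Setup.** Let $\Sigma$ be a finite alphabet with a blank symbol $o$. Let $u_1,\dots,u_k:\Sigma\to\mathbb Z$ satisfy $u_i(o)=0$. Put
$$\Omega=\{o\}\cup\{(j,\sigma):j=1,2,\dots,\ \sigma\in\Sigma\setminus\{o\}\}.$$
The *level* of $(j,\sigma)$ is $j$, and the level of $o$ is 0. A *state* is an element $z\in\Omega^k$, and its level is the largest level among its entries. We also write $o$ for the all-blank state.

Set $F(o)=0$. For a state $z$ of level $j\ge1$, let $F(z)$ be the sum of $u_i(\sigma_i)$ over the entries $z_i=(j,\sigma_i)$ of level $j$. A measure $\psi$ *agrees with $F$* if $\psi(z)F(z)>0$ whenever $\psi(z)\ne0$. Nonnegative combinations preserve this property.

**The construction.** The following lemma is the core of the paper. It says that measures agreeing with $F$ can imitate both $\mathbf 1_o$ and $-\mathbf 1_o$ on every set of $d$ coordinates, with an error that decays geometrically in the number of levels.

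LEMMA 4. *For every $\delta>0$ there is a constant $K\ge 2$ with the following property. For all $k\ge1$ and $0\le d\le(1/2-\delta)k$, there are $\Sigma,u_1,\dots,u_k$ as above with $|\Sigma|\le K$, and measures $\alpha_j^+,\alpha_j^-$ for $j\ge1$, such that:*

1. *$\alpha_j^\pm$ agrees with $F$, is supported on states of level $j$, and has $\|\alpha_j^\pm\|\le K^k8^{-kj}$.*
2. *For all $m\ge1$ and $|S|\le d$,*
$$\Big\|\Big(\pm\mathbf 1_o-\sum_{j\le m}\alpha_j^\pm\Big)_S\Big\|\le K^k8^{-km}.$$

Here is the idea. A measure has the same $d$-wise marginals as some measure on states with at most $d$ nonblank entries. Such a state leaves at least $k-d>d$ coordinates free. We fill them with symbols of the next level whose values add up to $+1$ or $-1$, as we choose, in such a way that any $d$ of them reveal almost nothing about the choice. This lets us give $F$ either sign while barely changing the marginals. It is here that $d<k/2$ is needed.

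The new symbols are themselves visible, and so they create an error. We arrange that this error appears essentially only in moments of higher order than the one being corrected. Moments of order above $d$ do not matter, so a suitably weighted norm of the error contracts at every level.

**The analysis.** The proof is in Appendix A. Its use of a modulus with carry variables follows Goldmann, Håstad and Razborov [6] and Sherstov [12]. Forcing growth one level at a time goes back to Beigel [1].

## 4. LOWER BOUNDS FOR WEIGHT

THEOREM 5. *For every $\delta>0$ there is $c>0$ such that $W_d(n,k)\ge2^{cn}$ whenever $1\le d\le(1/2-\delta)k$ and $k\le cn$.*

For fixed $k$, the choice $\delta=1/(2k)$ covers every $d<k/2$.

PROOF. Apply Lemma 4 and let $m=\lfloor n/(Kk)\rfloor$. For small enough $c$ we have $4^m\ge24K$. Use a variable $x_{i,j,\sigma}$ for each $i\in[k]$, $j\in[m]$ and $\sigma\ne o$, and let
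$$f(x)=\operatorname{sign}\Big(\frac12+\sum_{i,j,\sigma}B^ju_i(\sigma)\,x_{i,j,\sigma}\Big),\qquad B=2+k\max_{i,\sigma}|u_i(\sigma)|.$$
A state $z$ of level at most $m$ determines a point $x(z)\in X$, with $x_{i,j,\sigma}=1$ exactly when $z_i=(j,\sigma)$. We have $f(x(o))=1$, and $f(x(z))=\operatorname{sign}F(z)$ whenever $F(z)\ne0$.

Let $\psi=\mathbf 1_o+\sum_{j\le m}\alpha_j^-$. Then $\psi(z)f(x(z))\ge0$ everywhere, $\psi(o)=1$, and $\|\psi_S\|\le K^k8^{-km}<1$ for $|S|\le d$. The case $S=\emptyset$ shows that $\psi$ takes a negative value, so $f$ is not constant.

Suppose $f=\operatorname{sign}(p-\theta)$, where $p$ has degree at most $d$ and integer coefficients in $[-W,W]$. We may take $\theta\in\mathbb Z+\frac12$. Since $f$ is not constant, $|\theta|\le\max_X|p|\le2^kW$. The function $G(z)=2(p(x(z))-\theta)$ has degree at most $d$ and satisfies $1\le f(x(z))G(z)\le2^{k+2}W$. By Fact 1,
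$$1\le\langle\psi,G\rangle\le3^k\cdot2^{k+2}W\cdot K^k8^{-km}.$$
Hence $W\ge(8^m/(24K))^k\ge2^{km}\ge2^{n/(2K)}$. □

Above the threshold, Theorem 3 is tight up to logarithmic factors. We prove the following in Appendix B, which completes (3).

PROPOSITION 6. *For fixed $k$ and $1\le d<k$, $W_d(n,k)=\Omega\big((n/\log^3n)^{k-d}\big)$.*

## 5. LOWER BOUNDS FOR MARGINS

Say that a normed space has *type constant* $\kappa\ge1$ if all independent, bounded, mean-zero random vectors $Z_i$ in it satisfy
$$\mathbb E\Big\|\sum_iZ_i\Big\|^2\le\kappa^2\sum_i\mathbb E\|Z_i\|^2.\tag{5}$$
Euclidean spaces have $\kappa=1$. By Nemirovski's inequality [3], $\ell_\infty^M$ satisfies (5) with $\kappa^2=2e\ln M$ for $M\ge3$. A feature map into $\ell_\infty^M$ is a list of $M$ bounded base classifiers, and functionals are then measured in $\ell_1$.

THEOREM 7. *For every $\delta>0$ there is a constant $C$ with the following property. Let $0\le d\le(1/2-\delta)k$, $N=\lfloor n/k\rfloor\ge1$ and $0\le\varepsilon\le C^{-k}$. Let $\Phi$ be a feature map into a space with type constant $\kappa$. If every halfspace over $X$ has a functional of norm at most $R$ and hinge loss at most $\varepsilon$, then*
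$$R^2\ge(C\kappa^2)^{-k}\,N^{d+1}\min\big\{\varepsilon^{-2},\,N^{2(k-d-1)/3}\big\}.$$

We first describe the plan. Give the variables random integer weights of size about $L$. About $N^k/L$ points then lie next to the boundary. A kernel can treat them individually, at squared norm $N^k/L$, or it can use a function of slope $L$. A linear function of that slope would cost only $NL^2$. We add the weights of Section 3 on top, which forces the slope to be carried by terms of degree at least $d+1$, at cost $N^{d+1}L^2$. Balancing the two costs gives the exponent.

**Proof of Theorem 7.** Constants in $O(\cdot)$ depend only on $\delta$. The integer $L\ge1$ is chosen at the end.

**The large weights.** Take the objects of Lemma 4. Let $\pi$ be the distribution on $\Omega$ that gives level $j\ge0$ total mass $2^{-j-1}$, spread uniformly. Let $D^0$ and $D^\pm$ be the densities of $\mathbf 1_o$ and $\sum_{j\ge1}\alpha_j^\pm$ with respect to $\pi^k$.

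A state of level $j$ has probability at least $(2^{j+1}K)^{-k}$. So part 1 of the lemma gives $|D^\pm|\le K^{2k}$, while $D^0=2^k\mathbf 1_o$. Letting $m\to\infty$ in part 2 gives
$$\mathbb E[D^\pm\mid z_S]=\pm\,\mathbb E[D^0\mid z_S]\qquad(|S|\le d).\tag{6}$$

**The small weights.** Let $t_1,\dots,t_k$ be independent of each other and of $z$. Each is the difference of two independent uniform elements of $\{0,\dots,L-1\}$, so $\Pr[t_i=s]=\max\{L-|s|,0\}/L^2$. Define
$$\varphi(t)=L\Big(\mathbf 1\big[\textstyle\sum_it_i=0\big]-\mathbf 1\big[\sum_it_i=-1\big]\Big).$$
Then
$$\mathbb E|\varphi|\ge1/k,\qquad\mathbb E\varphi^2\le2L,\qquad|\mathbb E[\varphi\mid t_S]|\le1/L\quad(S\ne[k]).$$
The first bound holds because $\Pr[\sum_it_i=0]$ is the collision probability of a variable with at most $kL$ values. The other two follow by conditioning on all coordinates but one.

Set $\chi=\sum_{S\ne[k]}(-1)^{k-1-|S|}\,\mathbb E[\varphi\mid t_S]$. Then $|\chi|\le2^k/L$. Also $\varphi-\chi$ has mean zero in each coordinate, so $\mathbb E[\varphi-\chi\mid t_S]=0$ for $S\ne[k]$.

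**The witness.** Write $y_i=(z_i,t_i)$ and define
$$\psi(y)=D^0(z)\varphi(t)+D^-(z)\chi_+(t)+D^+(z)\chi_-(t).$$
The first term vanishes for $z\ne o$, and the other two vanish for $z=o$. Hence $\mathbb E|\psi|\ge1/k$. Also $\|\psi\|_\infty\le2^{O(k)}L$, and
$$\big\|\mathbb E[\psi\mid y_S]\big\|_2\le\begin{cases}0&|S|\le d,\\2^{O(k)}/L&d<|S|<k,\\2^{O(k)}\sqrt L&S=[k].\end{cases}\tag{7}$$
For the first case, (6) shows that the conditional expectation equals $\mathbb E[D^0\mid z_S]\,\mathbb E[\varphi-\chi\mid t_S]=0$. The other cases follow from the bounds on $\varphi$, $\chi$ and the densities.

**A random halfspace.** Use variables $x_{i,a}$ for $i\in[k]$ and $a\in[N]$. Give each an independent label $y_{i,a}$ distributed as $y_i$. Its weight is $B^ju_i(\sigma)+t$ if the label is $((j,\sigma),t)$, and $t$ if the label is $(o,t)$. Here $B=2+k(L+\max_{i,\sigma}|u_i(\sigma)|)$. Any remaining variables get weight 0. Let $f=\operatorname{sign}(w\cdot x+\frac12)$.

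For $\mathbf a\in[N]^k$, let $x(\mathbf a)\in X$ have its ones at the variables $x_{i,a_i}$, and let $y(\mathbf a)=(y_{i,a_i})_{i\in[k]}$. Whenever $\psi(y(\mathbf a))\ne0$, its sign is $f(x(\mathbf a))$. For $z=o$ this follows from the definition of $\varphi$, and otherwise from agreement with $F$. Put
$$Z=N^{-k}\sum_{\mathbf a}\psi(y(\mathbf a))\,\Phi(x(\mathbf a)).$$
Let $v$ be the functional promised for $f$. At each point, $f(x)v(\Phi(x))$ is at least 1 minus the loss at that point. Therefore
$$R\|Z\|\ge v(Z)\ge N^{-k}\sum_{\mathbf a}|\psi(y(\mathbf a))|-\varepsilon\|\psi\|_\infty|X|/N^k.$$
We have $|X|\le(en/k)^k\le(2eN)^k$. Taking expectations, there is a constant $C_1=C_1(\delta)$ such that
$$R\,\mathbb E\|Z\|\ge\frac1{2k}\qquad\text{whenever }\varepsilon L\le C_1^{-k}.\tag{8}$$

**Bounding $\mathbb E\|Z\|$.** Use the Hoeffding decomposition [8], $\psi=\sum_S\psi^S$, where $\psi^S=\sum_{T\subseteq S}(-1)^{|S\setminus T|}\mathbb E[\psi\mid y_T]$. The function $\psi^S$ depends only on $y_S$ and has mean zero in each coordinate of $S$. It is an orthogonal projection of $\mathbb E[\psi\mid y_S]$, so it obeys the bounds (7). Accordingly $Z=\sum_SZ_S$, where
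$$Z_S=N^{-|S|}\sum_{\mathbf a\in[N]^S}\psi^S(y(\mathbf a))\,\Phi_S(\mathbf a)$$
and each $\Phi_S(\mathbf a)$ is a fixed average of feature vectors, hence of norm at most 1.

Fix $i\in S$, condition on the labels outside group $i$, and collect the terms of $Z_S$ by the value of $a_i$. This gives $N$ independent mean-zero vectors, so (5) applies. Repeat the argument inside each of these vectors with the next element of $S$, and so on. We obtain
$$\mathbb E\|Z_S\|^2\le\kappa^{2|S|}N^{-|S|}\|\psi^S\|_2^2.$$
By (7),
$$\mathbb E\|Z\|\le2^{O(k)}\kappa^k\big(L^{-1}N^{-(d+1)/2}+L^{1/2}N^{-k/2}\big).$$
Choose $L=\lfloor\min\{C_1^{-k}/\varepsilon,\ N^{(k-d-1)/3}\}\rfloor$, which is at least 1 if $C\ge C_1$. The second term in parentheses is then at most the first. So (8) gives $R\ge2^{-O(k)}\kappa^{-k}LN^{(d+1)/2}$, and the theorem follows. □

THEOREM 8. *For every fixed $k\ge1$ there is $\varepsilon_k>0$ such that (1) holds uniformly over $n\ge k$ and $0\le\varepsilon\le\varepsilon_k$. If $k\to\infty$ and $k=o(n)$, then (2) holds.*

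PROOF. For (1), combine Theorem 2 with Theorem 7, taking $\kappa=1$, $\delta=1/(2k)$ and $d=\lceil k/2\rceil-1$.

For (2), we have $N\to\infty$, so $2^{O(k)}=N^{o(k)}$ and $|X|=N^{(1+o(1))k}$. Theorem 2 gives $\Gamma_0\le N^{(5/6+o(1))k}$. For each fixed $\delta\in(0,1/2)$, Theorem 7 with $d=\lfloor(1/2-\delta)k\rfloor$ gives $\Gamma_0\ge N^{(5/6-\delta/3-o(1))k}$. □

## 6. CONCLUSION

For halfspaces over sparse vectors, the best kernel improves the trivial bound $\Gamma_0\le|X|$ to about $|X|^{5/6}$, and products of features remove the need for exponential weights only when their degree reaches half the sparsity.

Two cases remain open. We do not know the exponent of $\Gamma_0$ when $k=\Theta(n)$, which includes the whole cube. For growing $k$, we also do not know how $W_d$ behaves when $k-2d$ is positive but $o(k)$.

## APPENDIX

## A. PROOF OF LEMMA 4

In this appendix, constants in $O(\cdot)$ are absolute. Let $b\ge20^{1/\delta}$ be an integer, to be fixed later in terms of $\delta$ alone. Set
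$$\ell=\lceil\delta k\rceil,\quad a=\lfloor\delta k/6\rfloor,\quad q=b^6,\quad M=b^{2\ell},\quad\eta=b^{-\ell}.$$
Since $k-2d\ge2\delta k$, we have
$$k-2d-6a\ge\ell\ge1.\tag{9}$$
Also $\eta_0:=5\cdot4^k\eta\le1$.

### A.1 Choosing the mantissas

CLAIM 9. *There are maps $y_1,\dots,y_k:[q]\to\{0,\dots,2M-2\}$ with the following property. For $V\subseteq[k]$ with $|V|\ge\ell$, let $Y_V=\sum_{i\in V}y_i(t_i)$, where the $t_i$ are independent and uniform in $[q]$. Then for every integer $s$,*
$$\big|M\Pr[Y_V\equiv s\ (\mathrm{mod}\ M)]-1\big|\le\eta_0,\tag{10}$$
$$M\,\big|\Pr[Y_V=s]-\Pr[Y_V=s+1]\big|\le\eta_0.\tag{11}$$

PROOF. Choose each $y_i(t)$ independently as the sum of two independent uniform elements of $\{0,\dots,M-1\}$. Write $e(\xi)=\exp(2\pi\sqrt{-1}\,\xi)$ and
$$U(\xi)=\frac1M\sum_{s=0}^{M-1}e(s\xi),\qquad\phi_i(\xi)=\frac1q\sum_{t\in[q]}e(y_i(t)\xi).$$
The variable $\phi_i(\xi)$ has mean $U(\xi)^2$ and variance at most $1/q$. So for $|V|=\ell$, the product $\phi_V=\prod_{i\in V}|\phi_i|$ satisfies
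$$\mathbb E\,\phi_V(\xi)\le(|U(\xi)|^2+q^{-1/2})^\ell\le2^\ell(|U(\xi)|^2+q^{-\ell/2}).$$
By Fourier inversion, the left sides of (10) and (11), for $V$ and all its supersets, are at most
$$E_V=\sum_{j=1}^{M-1}\phi_V(j/M)+M\int_0^1|1-e(\xi)|\,\phi_V(\xi)\,d\xi.$$
Now $U(j/M)=0$ for $0<j<M$, and $|1-e(\xi)||U(\xi)|\le2/M$. By Cauchy–Schwarz and Parseval, $\int_0^1|U|\le M^{-1/2}$. Hence
$$\mathbb E\,E_V\le2^\ell\big(3Mq^{-\ell/2}+2M^{-1/2}\big)=5\cdot2^\ell\eta.$$
Some choice of the maps therefore has $\sum_{|V|=\ell}E_V\le\eta_0$. □

Fix these maps and extend them by $y_i(0)=0$. A symbol is an index together with two carry bits:
$$\Sigma=\{0,\dots,q\}\times\{0,1\}^2,\qquad o=(0,00),\qquad u_i(t,c)=y_i(t)-M|c|.$$
Here $|c|$ is the number of ones in $c$.

### A.2 One level

CLAIM 10. *For each $A\subseteq[k]$ with $|A|\ge k-d$, there are measures $\beta^+,\beta^-$ on $\Sigma^A$ such that:*

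1. *$\|\beta^\pm\|\le2^{O(k)}$, and $\beta^\pm(\sigma)\sum_{i\in A}u_i(\sigma_i)>0$ whenever $\beta^\pm(\sigma)\ne0$.*
2. *$\|(\beta^++\beta^-)_S\|\le2^{O(k)}\eta$ for all $S\subseteq A$ with $|S|\le d$.*
3. *$\|(\beta^+-\mathbf 1_o)_S\|\le2^{O(k)}\eta$ for all $S\subseteq A$ with $|S|\le a$.*

PROOF. Let $g=2|A|$ be the number of carry bits, and let $Y(t)=\sum_{i\in A}y_i(t_i)$. For $I\subseteq A$ with $|I|\le3a$, let $\mathbb E_I$ and $\Pr_I$ refer to the distribution in which $t_i=0$ for $i\in I$ and the other $t_i$ are independent and uniform in $[q]$.

For $s\in\{-1,0,1\}$, define a nonnegative measure $\mu_{I,s}$ as follows. Multiply the probability of $t$ by $M\cdot\mathbf 1[Y(t)\equiv s\ (\mathrm{mod}\ M)]$. Then choose $c\in\{0,1\}^g$ uniformly among the vectors with exactly $\tau=(Y(t)-s)/M$ ones. This is possible because $0\le Y\le g(M-1)$ forces $\tau\in\{0,\dots,g\}$. On the support of $\mu_{I,s}$ we have $\sum_iu_i=s$. By (10), $\|\mu_{I,s}\|\le2$.

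Given $\tau$, the probability that the carry bits in $S$ equal $c_S$ is
$$H(\tau,c_S)=\frac{(\tau)_{|c_S|}\,(g-\tau)_{2|S|-|c_S|}}{(g)_{2|S|}},$$
where $(x)_r=x(x-1)\cdots(x-r+1)$. This is a polynomial in $\tau$ of degree $2|S|$. Since $(g)_r\ge(g/e)^r$ for $r\le g$, its magnitude is at most $e^{2|S|}$ for all real $\tau\in[0,g]$.

**Small sets do not reveal $s$.** Let $|S|\le\max\{a,d\}$ and $V=A\setminus(I\cup S)$. Then $|V|\ge\ell$ by (9). The marginal of $\mu_{I,s}$ at $(t_S,c_S)$ is
$$\Pr\nolimits_I[t_S]\sum_{\tau=0}^gH(\tau,c_S)\cdot M\Pr\Big[Y_V=M\tau+s-\sum_{i\in S}y_i(t_i)\Big].$$
So (11) gives
$$\|(\mu_{I,\pm1}-\mu_{I,0})_S\|\le(g+1)\eta_0.\tag{12}$$

**Imitating the blank state.** For $|I|\le 3a$, let $\lambda_I$ be the sum of $(-1)^{|T\setminus I|}$ over all $T$ with $I\subseteq T\subseteq A$ and $|T|\le3a$. Then $\sum_I|\lambda_I|\le3^k$. Put $\beta^0=\sum_I\lambda_I\mu_{I,0}$.

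Let $|S|\le a$, and let $p$ be a function of the coordinates in $S$ with $|p|\le1$. On $\{0,\dots,q\}^A$ define
$$\tilde p(t)=\sum_{c_S}p(t_S,c_S)\,H(Y(t)/M,c_S).$$
This function has degree at most $3a$. It satisfies $|\tilde p|\le(2e)^{2a}$ and $\tilde p(0)=p(o)$. Moreover,
$$\langle\mu_{I,0},p\rangle=\mathbb E_I\big[M\cdot\mathbf 1[Y\equiv0\ (\mathrm{mod}\ M)]\,\tilde p\big].$$
Use Fact 1 to write $\tilde p$ as a sum of functions of sets $T$ with $|T|\le3a$. For each of them, condition on $t_T$ and apply (10) to $A\setminus(I\cup T)$, which has size at least $\ell$ by (9). This yields
$$|\langle\mu_{I,0},p\rangle-\mathbb E_I\tilde p|\le3^k(2e)^{2a}\eta_0.$$
Fact 1 with $x=0$, averaged over $y\in[q]^A$, gives $\sum_I\lambda_I\mathbb E_I\tilde p=\tilde p(0)=p(o)$. Since $p$ was arbitrary,
$$\|(\beta^0-\mathbf 1_o)_S\|\le2^{O(k)}\eta.\tag{13}$$

**Correcting the signs.** Define
$$\beta^+=\sum_I\lambda_I\,\mu_{I,\operatorname{sign}\lambda_I},\qquad\beta^-=-\sum_I\lambda_I\,\mu_{I,-\operatorname{sign}\lambda_I}.$$
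Each nonzero term has the sign of $\sum_iu_i$ on its support, which gives part 1. By (12), the marginals of $\beta^\pm$ and $\pm\beta^0$ on any set of size at most $\max\{a,d\}$ differ by at most $2^{O(k)}\eta$ in norm. This gives part 2, and together with (13) it gives part 3. □

### A.3 Iterating over the levels

For a state $z$, let $S(z)$ be its set of nonblank coordinates. Define
$$\partial_z=\bigotimes_{i\in S(z)}(\mathbf 1_{z_i}-\mathbf 1_o)\ \otimes\bigotimes_{i\notin S(z)}\mathbf 1_o,\qquad\hat\psi(z)=\psi_{S(z)}(z_{S(z)}).$$
Expanding each point mass coordinate by coordinate shows that $\psi=\sum_z\hat\psi(z)\partial_z$ for every measure $\psi$. The marginal of $\partial_z$ on $T$ is zero unless $T\supseteq S(z)$. With $\omega=b^{-\delta}$, define the seminorm
$$\|\psi\|_*=\sum_{z:\,|S(z)|\le d}\omega^{|S(z)|}|\hat\psi(z)|.$$
It satisfies $\|\psi\|_*\le\sum_{|T|\le d}\omega^{|T|}\|\psi_T\|$.

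CLAIM 11. *Let $b$ be large enough in terms of $\delta$. Let $z$ have level less than $j$ and $|S(z)|\le d$, and let $s\in\{-1,1\}$. Then there is a measure $\gamma_{z,s}$ on states of level $j$ that agrees with $F$ and satisfies*
$$\|\gamma_{z,s}\|\le2^{O(k)},\qquad\|s\partial_z-\gamma_{z,s}\|_*\le8^{-k}\omega^{|S(z)|}.$$

PROOF. Let $S=S(z)$ and $A=[k]\setminus S$. Write $s\partial_z=\nu\otimes\mathbf 1_o$, where $\nu$ is a measure on $\Omega^S$ of norm $2^{|S|}$. Take $\beta^\pm$ from Claim 10, give their nonblank symbols level $j$, and set
$$\gamma_{z,s}=\nu_+\otimes\beta^++\nu_-\otimes\beta^-.$$
On its support, $F$ is the sum of the values $u_i$ over $A$. So part 1 of Claim 10 gives agreement with $F$, the level of the support, and the norm bound. Next,
$$s\partial_z-\gamma_{z,s}=\nu\otimes(\mathbf 1_o-\beta^+)-\nu_-\otimes(\beta^++\beta^-).$$

Consider the marginal on a set $T$ with $|T|\le d$. For the second term it has norm at most $2^{O(k)}\eta$, by part 2. For the first term there are three cases:

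- If $T\not\supseteq S$, it is zero.
- If $T\supseteq S$ and $|T\setminus S|\le a$, it has norm at most $2^{O(k)}\eta$, by part 3.
- Otherwise it has norm at most $2^{O(k)}$, and $|T|\ge|S|+a+1$.

By (9), $|S|+a+1\le k$, so $\eta\le\omega^k\le\omega^{|S|+a+1}$. Summing over $T$ gives
$$\|s\partial_z-\gamma_{z,s}\|_*\le2^{O(k)}\omega^{|S|+a+1}\le2^{O(k)}b^{-\delta^2k/6}\,\omega^{|S|}.$$
The constant in $O(k)$ is absolute, so a large enough $b=b(\delta)$ proves the claim. □

Fix this $b$. To construct the measures $\alpha_j^\pm$, start from $r_0=\pm\mathbf 1_o$, so that $\|r_0\|_*=1$. Given $r_{j-1}$, supported on states of level less than $j$, put
$$\alpha_j^\pm=\sum_{z:\,|S(z)|\le d}|\hat r_{j-1}(z)|\ \gamma_{z,\,\operatorname{sign}\hat r_{j-1}(z)},\qquad r_j=r_{j-1}-\alpha_j^\pm.$$
Only states $z$ of level less than $j$ contribute. So $\alpha_j^\pm$ agrees with $F$ and is supported on level $j$.

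The terms $\partial_z$ with $|S(z)|>d$ have seminorm zero. Claim 11 therefore gives $\|r_j\|_*\le8^{-k}\|r_{j-1}\|_*$, and hence $\|r_j\|_*\le8^{-kj}$. It follows that
$$\|\alpha_j^\pm\|\le2^{O(k)}\omega^{-d}8^{-k(j-1)}.$$
For $|S|\le d$, we also get
$$\|(r_m)_S\|\le\sum_{z:\,S(z)\subseteq S}2^{|S(z)|}|\hat r_m(z)|\le2^d\omega^{-d}8^{-km}.$$
Since $\omega$ and $|\Sigma|=4(q+1)$ depend only on $\delta$, Lemma 4 holds for a suitable $K=K(\delta)$. □

## B. PROOF OF PROPOSITION 6

Constants here depend on $k$, and $n$ is large. Let $r=k-d$. Use variables $x_{i,s}$ for $i\in[k]$ and integers $|s|\le N$, where $N=\Theta(n)$. Identify $t\in\{-N,\dots,N\}^k$ with the point whose ones are the variables $x_{i,t_i}$.

Let $H$ be the $r\times k$ matrix with entries $H_{ji}=i^{j-1}$. Combining its rows with rapidly decreasing coefficients gives a halfspace $f$ whose value at $t$ is the sign of the first nonzero entry of $Ht$, or $+1$ if $Ht=0$. As in the proof of Theorem 5, a representation of degree $d$ and weight $W$ gives a function $G$ with $fG\ge1$ and $|G|=O(W)$. By Fact 1 we may write $G=\sum_{|S|=d}G_S$ with $|G_S|=O(W)$. Extend each $G_S$ by zero to all of $\mathbb Z^S$.

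**Smoothing.** Any $r$ columns of $H$ are independent. Hence there are an integer $\Delta>0$ and integer $k\times r$ matrices $P_S$, for $|S|=d$, such that $HP_S=\Delta\cdot\mathrm{Id}$ and the rows of $P_S$ indexed by $S$ vanish. Let $P$ be one of these matrices.

Put $\ell=\lceil r\log_2N\rceil$ and $J=\lfloor cN/\ell\rfloor$ for a small constant $c>0$. Let $b_S\in\mathbb Z^r$ be independent random vectors with independent entries, each entry a sum of $\ell$ independent uniform elements of $[4J]$. For $v\in\mathbb Z^r$ define
$$\bar G(v)=\mathbb E\,G\Big(Pv+\sum_S(P-P_S)b_S\Big).$$
If $\|v\|_\infty\le J$, the argument of $G$ lies in $[-N,N]^k$, and $H$ maps it to $\Delta v$. So $\bar G(0)\ge1$, and for the other such $v$ the value $\bar G(v)$ has the sign of the first nonzero entry of $v$.

The function $G_S$ ignores the vector $P_Sv$. In that summand, therefore, adding $Pv$ has the same effect as shifting $b_S$ by $v$. The first difference of the uniform distribution on $[4J]$ has $\ell_1$ norm $1/(2J)$. It follows that the $\ell$-th difference of $\bar G$ in any coordinate direction has magnitude $O(W)(2J)^{-\ell}$.

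**Descending.** Let $M_j$ be the maximum of $|\bar G(v)|$ over those $v$ with $\|v\|_\infty\le J$ and $v_1=\dots=v_j=0$. Fix such a $v$, with $j\ge1$, and let $g(s)=\bar G(v+se_j)$. By Newton's formula, on $\{0,\dots,J\}$ the function $g$ is within
$$\binom J\ell\, O(W)(2J)^{-\ell}=O(W2^{-\ell})$$
of the polynomial $p$ of degree less than $\ell$ that interpolates it at $0,\dots,\ell-1$.

Markov's inequality states that $\max|p'|\le(2\ell^2/J)\max|p|$, with both maxima over $[0,J]$. Rounding to the nearest integer gives $\max|p|\le M_{j-1}+O(W2^{-\ell})+\frac12\max|p'|$. Since $J\ge2\ell^2$, we obtain
$$|g(1)-g(0)|\le\frac{4\ell^2}J\big(M_{j-1}+O(W2^{-\ell})\big).$$
The same bound holds for $|g(-1)-g(0)|$. Because $g(-1)<0<g(1)$, it also bounds $|g(0)|$, and hence $M_j$. Finally, $M_0=O(W)$ and $2^{-\ell}\le N^{-r}$, so
$$1\le M_r\le O(W)\,(\ell^3/N)^r.\qquad\square$$

## C. REFERENCES

[1] R. Beigel. Perceptrons, PP, and the polynomial hierarchy. *Computational Complexity*, 4:339–349, 1994.

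[2] S. Ben-David, N. Eiron, and H. U. Simon. Limitations of learning via embeddings in Euclidean half spaces. *Journal of Machine Learning Research*, 3:441–461, 2002.

[3] L. Dümbgen, S. van de Geer, M. Veraar, and J. Wellner. Nemirovski's inequalities revisited. *American Mathematical Monthly*, 117(2):138–160, 2010.

[4] J. Forster, N. Schmitt, H. U. Simon, and T. Suttorp. Estimating the optimal margins of embeddings in Euclidean half spaces. *Machine Learning*, 51:263–281, 2003.

[5] Y. Freund and R. Schapire. Large margin classification using the Perceptron algorithm. *Machine Learning*, 37:277–296, 1999.

[6] M. Goldmann, J. Håstad, and A. Razborov. Majority gates vs. general weighted threshold gates. *Computational Complexity*, 2:277–300, 1992.

[7] H. Hatami, K. Hosseini, and S. Lovett. Sign rank vs discrepancy. In *Computational Complexity Conference (CCC)*, 2020.

[8] W. Hoeffding. A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics*, 19(3):293–325, 1948.

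[9] N. Linial and A. Shraibman. Learning complexity vs communication complexity. *Combinatorics, Probability and Computing*, 18:227–245, 2009.

[10] P. M. Long and R. A. Servedio. Low-weight halfspaces for sparse Boolean vectors. In *ITCS*, pages 21–36, 2013. Journal version: On the weight of halfspaces over Hamming balls. *SIAM Journal on Discrete Mathematics*, 28(3):1035–1061, 2014.

[11] V. Podolskii and N. V. Proskurin. Polynomial threshold functions for decision lists. arXiv:2207.09371, 2022.

[12] A. A. Sherstov. The hardest halfspace. arXiv:1902.01765, 2019.
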